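# Equilibria of Symmetric VAE Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric equilibrium learning trains a decoder and an encoder as the two players of a game. The main theorem of Flach, Schlesinger and Shekhovtsov (2024) asserts that this game has a unique, asymptotically stable equilibrium when the strategies are exponential families. The assertion is false as stated, already for two binary variables. We give a corrected theorem whose proof takes a few lines. If the two families share a distribution, the assertion holds exactly when their sufficient statistics are jointly linearly independent modulo constants. The proof rests on one identity for the symmetrised KL divergence and needs neither duality nor the theory of concave games. We show that neither hypothesis can be deleted, and that on finite spaces the existence of an equilibrium requires neither.

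## 1 INTRODUCTION

A variational autoencoder (VAE) consists of a decoder, which generates data $x$ from latent variables $z$, and an encoder, which works in the opposite direction. Flach et al. (2024) train each of them by maximum likelihood on examples completed by the other. To analyse the resulting game, they relax both models to exponential families of joint distributions. Their Theorem 1 claims that the relaxed game has a unique, asymptotically stable equilibrium. The argument passes to a dual game by Fenchel duality and then invokes several theorems of Rosen (1965).

This claim cannot be proved at its stated strength, because it is false. In this work we give counterexamples and prove a corrected statement by a more elementary argument. Suppose that some pair of parameters makes the two models equal. Under gradient learning, the squared Euclidean distance to that pair then decreases at twice the symmetrised KL divergence between the current models. This observation determines all equilibria, decides their stability and gives an explicit step size for the learning algorithm.

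The next two sections define the game and state the results. We then apply them to the two model classes named in the original paper and discuss earlier work. Appendix A contains all proofs, and Appendix B locates the gap in the original argument.

## 2 PROBLEM FORMULATION

Let $\pi(x)$ and $\pi(z)$ be strictly positive densities on spaces $\mathcal X$ and $\mathcal Z$, which may be discrete or continuous. The players choose their strategies from the exponential families

$$
\begin{aligned}
p_u(x,z)&=\pi(z)\exp\bigl[\langle\phi(x,z),u\rangle-A(u)\bigr],\\
q_v(x,z)&=\pi(x)\exp\bigl[\langle\psi(x,z),v\rangle-B(v)\bigr],
\end{aligned}\tag{1}
$$

where $A$ and $B$ are the log-normalisers. Their utilities are

$$
L_p(u,v)=\mathbb E_{q_v}\log p_u,\qquad L_q(u,v)=\mathbb E_{p_u}\log q_v. \tag{2}
$$

The pair $w=(u,v)$ ranges over the set $D\subseteq\mathbb R^d$ on which $A$ and $B$ are finite. We assume that $D$ is open and that $\phi$, $\psi$, $\log\pi(x)$ and $\log\pi(z)$ are integrable under all members of both families. Their expectations are then smooth in $w$. On finite spaces, the setting of the original proof, these assumptions hold automatically and $D=\mathbb R^d$.

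Collect the statistics in one vector $T=(\phi,-\psi)$. Since $\nabla A=\mathbb E_{p_u}\phi$ and $\nabla B=\mathbb E_{q_v}\psi$, the gradients of the players form the field

$$
G(w):=(\nabla_uL_p,\nabla_vL_q)=\mathbb E_{q_v}T-\mathbb E_{p_u}T. \tag{3}
$$

The functions $A$ and $B$ are convex, so each utility is concave in its own player's parameter. Hence $w$ is a Nash equilibrium if and only if $G(w)=0$. The learning algorithm with parallel updates is

$$
w_{k+1}=w_k+\alpha G(w_k). \tag{4}
$$

As in Rosen (1965), stability refers to the flow $\dot w=G(w)$. An equilibrium is *asymptotically stable* if it is Lyapunov stable and attracts all trajectories starting near it.

Finally, define the subspace

$$
N=\{a\in\mathbb R^d:\ \langle T(x,z),a\rangle\text{ is constant almost everywhere}\}.
$$

The condition $N=\{0\}$ says that the constant $1$ and the components of $\phi$ and $\psi$, taken together, are linearly independent. This is stronger than minimality of each family separately.

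## 3 EQUILIBRIA OF THE SYMMETRIC GAME

We start with a counterexample to the original claim.

**Example 1.** Let $x,z\in\{-1,1\}$, let both $\pi$ be uniform, and let $\phi=\psi=xz$. Then $p_u=e^{uxz}/(4\cosh u)$, the same formula gives $q_v$, and

$$
G(u,v)=(\tanh v-\tanh u,\ \tanh u-\tanh v).
$$

Every point $(t,t)$ is an equilibrium, and different values of $t$ give different distributions. No equilibrium is isolated, so none is asymptotically stable.

Both families here are minimal and strictly positive. Their marginals equal $\pi$ for all parameters, so the example is also an instance of the unrelaxed game with a Bernoulli decoder and encoder.

**Uniqueness.** In Example 1 the players share a statistic, so $N\ne\{0\}$. For intersecting families this condition is the only obstruction.

**Theorem 1.** *Suppose that $p_{u_*}=q_{v_*}$ for some $w_*=(u_*,v_*)\in D$. Then the equilibria are exactly the pairs with $p_u=q_v$, and they form the set $(w_*+N)\cap D$. The game has a unique, asymptotically stable equilibrium if and only if $N=\{0\}$. If moreover $D=\mathbb R^d$, this equilibrium attracts every trajectory.*

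The proof in Appendix A consists of deriving the identity

$$
\langle G(w),w-w_*\rangle=-J(w),\qquad J(w):=D_{\rm KL}(p_u\|q_v)+D_{\rm KL}(q_v\|p_u), \tag{5}
$$

and reading off its consequences.

**Convergence.** By (3), the field $G$ is orthogonal to $N$, whether or not the families intersect. Therefore the flow and the algorithm never leave the affine space $w_0+N^\perp$, which we call the *leaf* of the starting point $w_0$. On finite spaces we write $\rho=\max_{x,z}\|T(x,z)\|$.

**Proposition 1.** *Let the spaces be finite, let $p_{u_*}=q_{v_*}$, and let $0<\alpha<2/\rho^2$. From every starting point $w_0$, algorithm (4) converges to the orthogonal projection of $w_0$ onto the equilibrium set $w_*+N$.*

Thus learning converges even when uniqueness fails, and it selects the equilibrium nearest to the initialisation. The constant $2$ cannot be increased. In Example 1 we have $\rho^2=2$. For $\alpha>1$ there is a $t>0$ with $t=\alpha\tanh t$, and the algorithm alternates between $(t,-t)$ and $(-t,t)$.

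**Disjoint Families.** The condition $N=\{0\}$ alone does not restore the original claim.

**Example 2.** Let $x,z\in\{-1,1\}$, let $\pi(x)$ be uniform, and let $\pi(z{=}1)=13/16$, so that $z$ has mean $5/8$. Take $\phi=x$ and $\psi=2x+xz$, for which $N=\{0\}$. Under $p_u$ the variables $x$ and $z$ are independent with means $\tanh u$ and $5/8$. Under $q_v$ the variables $x$ and $xz$ are independent with means $\tanh2v$ and $\tanh v$. Hence

$$
G(u,v)=\Bigl(\tanh2v-\tanh u,\ \tfrac{21}{8}\tanh u-2\tanh2v-\tanh v\Bigr).
$$

This vanishes exactly when $u=2v$ and $t=\tanh v$ solves $t=\frac58\cdot\frac{2t}{1+t^2}$. There are three equilibria, given by $t=0$ and $t=\pm\frac12$. The Jacobian of $G$ at the origin has determinant $5-\frac{21}{4}<0$, so this equilibrium is an unstable saddle.

The existence part of the claim does hold for arbitrary families on finite spaces.

**Theorem 2.** *Let the spaces be finite. Then every leaf contains an equilibrium. If $N\neq\{0\}$, there are infinitely many equilibria and none is asymptotically stable.*

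The idea is to read $G=0$ as a weighted least squares problem, whose solution lies in a fixed polytope whatever the weights. The same polytope shows that the families in Theorem 1 need only nearly intersect.

**Corollary 1.** *Let the spaces be finite and fix statistics with $N=\{0\}$. If the families intersect for a pair of marginals $\pi_*$, then the game has a unique, asymptotically stable equilibrium for all pairs $\pi$ sufficiently close to $\pi_*$.*

## 4 LIFTED MODELS AND HARMONIUMS

We now turn to the two model classes for which the original theorem was intended. The spaces are finite in this section.

**Lifted VAEs.** Flach et al. (2024) embed VAEs with binary variables in (1) by using monomials as statistics. For a factorised Bernoulli decoder, $\phi$ then consists of all non-constant multilinear monomials in $(x,z)$ of degree at most one in $x$. For the encoder, $\psi$ consists of those of degree at most one in $z$.

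Up to constants, $\phi$ spans all functions of $z$ and $\psi$ spans all functions of $x$. The factors $\pi(z)$ and $\pi(x)$ can therefore be absorbed in the parameters. Both families contain the uniform distribution, so Theorem 1 applies. Since distinct monomials are linearly independent, the equilibria are precisely

$$
p=q\propto\exp\Bigl[\sum_i a_ix_i+\sum_j b_jz_j+\sum_{i,j}W_{ij}x_iz_j\Bigr]
$$

with arbitrary $a,b,W$. Every restricted Boltzmann machine is thus an equilibrium, regardless of the data. This is an effect of the relaxation, in which $\pi(z)$ and $\pi(x)$ need no longer be marginals of the models.

**Harmoniums.** If both players use harmoniums with the same statistics, then $\phi=\psi$. This case can be settled even when the families are disjoint.

**Proposition 2.** *Let the spaces be finite, let $\phi=\psi$, and let $1$ and the components of $\phi$ be linearly independent. For every vector $\sigma$ there is exactly one equilibrium with $u+v=\sigma$. For $0<\alpha<2/\rho^2$, algorithm (4) converges to the one with $\sigma=u_0+v_0$.*

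## 5 RELATED WORK

**Symmetric Learning and Wake-Sleep.** The game (1)–(2) and the moment matching form of its gradients are due to Flach et al. (2024). We know of no other proof or earlier correction of their theorem. Their method extends the wake-sleep algorithm of Hinton et al. (1995), whose convergence for factor analysis was studied by Ikeda et al. (1998). The appearance of harmoniums in Section 4 is a case of the characterisation of compatible exponential family conditionals by Arnold and Strauss (1991).

**Stability in Games.** Rosen's diagonal strict concavity compares the gradient field at every two points. Identity (5) compares each point with an equilibrium only. The resulting inequality is known as variational stability, and its use for uniqueness and convergence is standard (Mertikopoulos and Zhou, 2019). What we add is that it holds in this game when the families intersect.

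**Exponential Families.** Within one exponential family, the symmetrised KL divergence is the inner product of the differences of natural and mean parameters (Kullback, 1959). Identity (5) is this classical formula for the family generated by both sets of statistics.

**Weighted Least Squares.** The convex hull property used for Theorem 2 is known (Ben-Tal and Teboulle, 1990), and we include its derivation. The use of logarithmic means to convert differences of probabilities into differences of their logarithms is borrowed from work on entropy gradient flows (Maas, 2011).

## 6 CONCLUSION

The exponential family game need not have a unique or an asymptotically stable equilibrium. For intersecting families, one identity shows that it has one exactly when the statistics are jointly independent. On finite spaces an equilibrium always exists, and joint independence is always necessary for uniqueness. We have not characterised uniqueness for jointly independent statistics when the families are far from intersecting, where Example 2 shows that it can fail. These results concern the theoretical guarantee of Flach et al. (2024) and do not bear on their experiments.

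## A PROOFS

We use Lyapunov's criterion in the following form (Khalil, 2002, Theorems 4.1 and 4.2). Let $w_*$ be a zero of a smooth field $G$. If $\|w-w_*\|^2$ has negative derivative along $\dot w=G(w)$ at all $w\ne w_*$ near $w_*$, then $w_*$ is asymptotically stable. If this holds on all of $\mathbb R^d\setminus\{w_*\}$, then $w_*$ attracts every trajectory.

**Proof of Theorem 1.** Since $p_{u_*}=q_{v_*}$, definition (1) gives

$$
\log\frac{p_u}{q_v}=\log\frac{p_u}{p_{u_*}}-\log\frac{q_v}{q_{v_*}}=\langle T,w-w_*\rangle+c, \tag{6}
$$

where $c$ does not depend on $(x,z)$. Take the expectation of (6) under $q_v$ and subtract its expectation under $p_u$. The constant cancels, and by (3) we obtain

$$
-D_{\rm KL}(q_v\|p_u)-D_{\rm KL}(p_u\|q_v)=\langle G(w),w-w_*\rangle,
$$

which is (5). Thus $G(w)=0$ forces $p_u=q_v$, and the converse is clear from (3). Two densities are equal exactly when their ratio is constant, which by (6) means $w-w_*\in N$.

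If $N\neq\{0\}$, there are therefore infinitely many equilibria, as $D$ is open. If $N=\{0\}$, then $w_*$ is the only one, and

$$
\tfrac{d}{dt}\|w-w_*\|^2=-2J(w)<0\qquad\text{for all }w\in D\setminus\{w_*\}.
$$

Lyapunov's criterion gives both stability assertions. ∎

**Proof of Proposition 1.** By Theorem 1, any point of $w_*+N$ can serve as $w_*$. Choose the projection of $w_0$, so that all iterates lie in $w_*+N^\perp$. Pinsker's inequality $D_{\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$ (Cover and Thomas, 2006) and (3) give

$$
\|G(w)\|^2\le\rho^2\|p_u-q_v\|_1^2\le\rho^2J(w).
$$

Expanding the square and using (5), we get

$$
\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-\alpha(2-\alpha\rho^2)J(w_k).
$$

Hence the iterates are bounded and $J(w_k)\to0$. Every accumulation point has $J=0$ and so lies in $(w_*+N)\cap(w_*+N^\perp)=\{w_*\}$. ∎

**Proof of Theorem 2.** Parametrise the leaf as $w=w_0+Rs$, where the columns of $R$ form a basis of $N^\perp$. Regard functions of $\omega=(x,z)$ as column vectors. Put $h=\log(p_{u_0}/q_{v_0})$, and let $M$ be the matrix with rows $(T(\omega)^\top R,\ 1)$. It has full column rank, because $M(s,c)=0$ implies $Rs\in N\cap N^\perp$, hence $s=0$ and $c=0$.

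By (1), we have $\log(p_u/q_v)=h+M(s,\gamma(s))$ for a scalar $\gamma(s)$. Let $\Lambda(s)$ be the diagonal matrix of the logarithmic means $\int_0^1p_u(\omega)^tq_v(\omega)^{1-t}\,dt$. These are positive and continuous in $s$, and evaluating the integral gives

$$
p_u-q_v=\Lambda(s)\bigl[h+M(s,\gamma(s))\bigr]. \tag{7}
$$

For any positive diagonal matrix $\Lambda$, let $y(\Lambda)$ be the unique solution of $M^\top\Lambda(h+My)=0$. Write $M^j$ for $M$ with its $j$-th column replaced by $-h$. Cramer's rule and the Cauchy–Binet formula give

$$
y_j(\Lambda)=\frac{\det(M^\top\Lambda M^j)}{\det(M^\top\Lambda M)}
=\frac{\sum_S\lambda_S\det(M_S)\det(M^j_S)}{\sum_S\lambda_S\det(M_S)^2},
\qquad\lambda_S=\prod_{\omega\in S}\Lambda_{\omega\omega},
$$

where $S$ runs over the sets of rows for which $M_S$ is square and invertible. By Cramer's rule again, $\det(M_S^j)/\det(M_S)$ is the $j$-th entry of $-M_S^{-1}h_S$. Hence, for every $\Lambda$,

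$$
y(\Lambda)\in K:=\operatorname{conv}\{-M_S^{-1}h_S\}. \tag{8}
$$

The map $(s,c)\mapsto y(\Lambda(s))$ is continuous and sends the nonempty compact convex set $K$ into itself. By Brouwer's theorem it has a fixed point $(s,c)$. At this point, (7) yields

$$
M^\top(p_u-q_v)=(\gamma(s)-c)\,M^\top\Lambda(s)\mathbf 1.
$$

The last component reads $0=(\gamma(s)-c)\operatorname{tr}\Lambda(s)$, so $c=\gamma(s)$. The other components then read $R^\top G(w)=0$. Thus $G(w)\in N\cap N^\perp=\{0\}$, and $w$ is an equilibrium.

If $N\ne\{0\}$, there are infinitely many disjoint leaves, hence infinitely many equilibria. Every neighbourhood of an equilibrium meets other leaves. A trajectory in such a leaf stays at positive distance from that equilibrium, which excludes asymptotic stability. ∎

**Proof of Corollary 1.** Let $p_{u_*}=q_{v_*}=m$ for the marginals $\pi_*$. By (3), the Jacobian of $G$ at this point is $-\operatorname{Cov}_m(T)$, which is negative definite because $N=\{0\}$. By continuity, the symmetric part of the Jacobian is negative definite on a fixed open ball $O$ around $w_*$, for all $\pi$ near $\pi_*$. Integration along segments gives

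$$
\langle G(w)-G(w'),w-w'\rangle<0\qquad\text{for distinct }w,w'\in O. \tag{9}
$$

Now use the preceding proof with $w_0=w_*$ and $R=I$. An equilibrium exists. Every equilibrium satisfies $M^\top(p_u-q_v)=0$, so $(s,\gamma(s))\in K$ by (7) and (8). As $\pi\to\pi_*$, the matrix $M$ stays fixed and $h\to0$, so $K$ shrinks to the origin. For $\pi$ close enough to $\pi_*$, all equilibria therefore lie in $O$. By (9) there is only one, and Lyapunov's criterion applies to it. ∎

**Proof of Proposition 2.** Here $N=\{(a,a)\}$, so the leaves are the sets $u+v=\sigma$. On such a leaf,

$$
G=(-\nabla F(u),\nabla F(u)),\qquad F(u)=A(u)+B(\sigma-u).
$$

The Hessian of $F$ is $\operatorname{Cov}_{p_u}(\phi)+\operatorname{Cov}_{q_v}(\phi)$. Its eigenvalues lie in $(0,\rho^2]$, since $\rho^2=2\max\|\phi\|^2$. Theorem 2 provides a stationary point $u_*$ of $F$, which is unique by strict convexity.

On the closed ball around $u_*$ of radius $\|u_0-u_*\|$, the eigenvalues are at least some $\mu>0$. A step of (4) multiplies $u-u_*$ by $I-\alpha H$, where $H$ is the average Hessian on the segment from $u_*$ to $u$. Within the ball this matrix has norm at most $\max(|1-\alpha\mu|,|1-\alpha\rho^2|)<1$. The iterates thus remain in the ball and converge to $u_*$. ∎

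## B THE DUAL GAME

In the dual game of Flach et al. (2024), each player minimises a relative entropy subject to matching the opponent's moments. The objectives are strictly convex, but the feasible set of each player depends on the other's strategy. For such coupled constraints, even when both players share them, Rosen (1965, Theorem 4) proves uniqueness only of the *normalised* equilibrium for given positive weights. This is the equilibrium at which the players' Lagrange multipliers agree after weighting. Other equilibria are not excluded.

Example 1 shows the difference. Both dual players maximise entropy subject to the shared constraint $\mathbb E_p[xz]-\mathbb E_q[xz]=0$. Every pair $(p_t,q_t)$ is an equilibrium, since $p_t=q_t$ has maximal entropy among distributions with its value of $\mathbb E[xz]$. The two multipliers of the constraint are $t$ and $-t$, so only $t=0$ is normalised. The original proof fails at the step from uniqueness of the normalised equilibrium to uniqueness of the equilibrium.
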